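# Block-additive structure from 2d evaluations: The cost of exact interaction screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairs of inputs with a positive total interaction index form a graph. Its connected components are the blocks of the finest additive decomposition of the function. We ask how many evaluations are needed to find these blocks in dimension $d$. We consider real-analytic functions of independent inputs with densities, exact evaluations and arithmetic, and procedures that are correct with probability one. In this setting the answer is exactly $2d$: one closed winding-stairs loop suffices, whatever the order of the interactions, and no sequential procedure does better in the worst case. Blocks that share variables cost more. For fixed $k\ge1$, finding all separations of the graph by at most $k$ variables takes $\Theta(d\log d)$ evaluations if the design is chosen in advance. The whole graph takes exactly $1+d+\binom d2$ evaluations. For any square-integrable function, the loop also gives an unbiased, positive semidefinite estimator of a weighted Laplacian of the graph, at a cost of $2d$ per replicate.

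*Keywords:* Sensitivity analysis, Total interaction index, Additive structure, Winding stairs, Query complexity

## 1. Introduction

A function that is a sum of terms in separate groups of variables can be modelled and optimized group by group [1, 2]. Fruth, Roustant and Kuhnt [3] find such groups with the total interaction index (TII), and their comparison of estimators leaves a dilemma. The estimator of Liu and Owen [4] returns an exact zero for every inactive pair, but one replicate for all pairs costs $1+d+\binom d2$ evaluations. The pick-and-freeze estimator costs only $d+1$, but loses the exact zeros. The groups, however, carry less information than the list of pairs. Can they be found exactly at linear cost?

A small example shows how. Let
$$f(\boldsymbol x)=x_1x_3x_5+x_2x_4+x_4x_6 .$$
Start at $(1,1,1,1,1,1)$ and replace the coordinates, from left to right, by those of $(2,3,5,7,11,13)$. Then change them back, again from left to right. The twelve values on this closed loop are
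$$3,\ 4,\ 6,\ 14,\ 38,\ 138,\ 222,\ 167,\ 153,\ 109,\ 25,\ 15 .$$
Each variable has moved twice. Averaging its two increments gives the vector
$$(-27,\ -6,\ -18,\ -30,\ 45,\ 36).$$
The only nonempty proper subsets with sum zero are $\{1,3,5\}$ and $\{2,4,6\}$, the two blocks of $f$.

Our main result is that this method works with probability one for every analytic function when the two points are random, and that its cost is optimal. We also treat two finer targets that occur in [3]: groups that overlap in a few variables, as in their Section 5.2, and the full list of pairs, as in their Remark 2. Table 1 gives the results.

| Target | Evaluations | Lower bound applies to | Propositions |
|---|---|---|---|
| Blocks | $2d$ | all procedures | 3, 6 |
| Separations by at most $k$ variables, $k\ge1$ fixed | $\Theta(d\log d)$ | fixed designs | 4, 9 |
| All interacting pairs | $1+d+\binom d2$ | all procedures | 3, 7 |

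*Table 1: Worst-case cost of an answer that is correct with probability one, for analytic functions and exact evaluations. All upper bounds use designs chosen in advance.*

Several methods for finding blocks are known. The search of Goda [5] has a cost between linear and exponential in $d$. Bogdanov and Wang [6] learn approximate partitions of general functions at roughly quadratic cost. In optimization, Omidvar et al. [7] use $1+d+\binom d2$ evaluations and show this to be minimal for their pairwise tests, while Sun et al. [8] use $O(d\log d)$ sequential evaluations. For interactions of unrestricted order, we know of no earlier linear bound, and of no subquadratic fixed design.

Related results concern functions of sets. Chakrabarty and Liao [9] find the components of a hypergraph with an expected $O(d)$ sequential cut queries. Their inputs are discrete, so our theorem does not contain theirs. For graphs, Assadi et al. [10] show that nearly $d^2$ non-adaptive tests are needed if each only reports whether an edge is present, whereas nearly $d$ suffice if edges are counted. Uribarri and Matakos [11] prove zero-error lower bounds for Shapley values of games of bounded order. The number $2d$ appears there too, but for the linear problem of separating main effects from two-factor interactions.

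Section 2 introduces the loop and computes its covariance. Section 3 derives the screening methods, and Section 4 proves the lower bounds. We write $[d]=\{1,\dots,d\}$ with $d\ge2$, and $-A$ for the complement of $A\subseteq[d]$. Vectors are bold, and a prime on a vector denotes transposition.

## 2. Theoretical aspects

### 2.1. The FANOVA graph

Let $\boldsymbol X=(X_1,\dots,X_d)$ have independent components and law $\nu$, and let $f\in L^2(\nu)$. In the FANOVA decomposition $f=\sum_{I\subseteq[d]}\mu_I$, the term $\mu_I$ depends only on $\boldsymbol x_I$ and integrates to zero in each of these variables. With $D_I=\operatorname{var}\mu_I(\boldsymbol X_I)$, the TII is
$$\mathfrak D_{i,j}=\sum_{I\supseteq\{i,j\}}D_I .$$

The *FANOVA graph* $G$ has vertex set $[d]$ and an edge $\{i,j\}$ whenever $\mathfrak D_{i,j}>0$. Its components are the *blocks*. We write $G[U]$ for the subgraph induced on $U$, and $G-S$ for $G[-S]$.

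If $A,S,B$ partition $[d]$, then no edge joins $A$ to $B$ exactly when every $\mu_I$ meeting both sets vanishes. Equivalently,
$$f(\boldsymbol X)=g(\boldsymbol X_A,\boldsymbol X_S)+h(\boldsymbol X_B,\boldsymbol X_S)\quad\text{almost surely}$$
for some $g$ and $h$. The components of $G-S$ therefore describe the decompositions whose terms share only the variables in $S$.

Let $\boldsymbol Z$ be an independent copy of $\boldsymbol X$, and put $F(S)=f(\boldsymbol Z_S,\boldsymbol X_{-S})$. For nonempty $I,J$,
$$
E\big[\mu_I(\boldsymbol Z_S,\boldsymbol X_{-S})\,\mu_J(\boldsymbol Z_T,\boldsymbol X_{-T})\big]=
\begin{cases}D_I&\text{if }I=J\text{ and }S\cap I=T\cap I,\\0&\text{otherwise.}\end{cases}\tag{1}
$$
Indeed, in the second case some variable enters only one factor, and integrating it out gives zero.

### 2.2. Loop increments

**Definition 1.** Let $U=(u_1,\dots,u_m)$ be an ordered subset of $[d]$ with $m\ge2$, and let $U_r=\{u_1,\dots,u_r\}$. Put
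$$H_r=F(U_r)+F(U\setminus U_r),\qquad r=0,\dots,m .$$
The *loop on $U$* is the vector $\boldsymbol C\in\mathbb R^d$ with $C_{u_r}=\frac12(H_r-H_{r-1})$, and $C_i=0$ for $i\notin U$.

Since $H_m=H_0$, the loop costs $2m$ evaluations. For $U=(i,j)$ we have
$$C_i^2=\tfrac14\big[F(\emptyset)-F(\{i\})-F(\{j\})+F(\{i,j\})\big]^2,$$
which is one term of the Liu and Owen estimator.

The design is a closed version of winding stairs [12]. Its points are also those of paired permutation sampling for Shapley values, where the forward and reverse marginal contributions are added rather than subtracted. Mayer and Wüthrich [13] prove an additive recovery property for that method, and the vanishing of our block sums is the same telescoping fact. Signed vertex sums in which inner edges cancel also underlie the graph sketches of [14]. What we need is the converse, that no other sum vanishes, and it follows from an exact variance formula.

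**Proposition 1.** *Let $\boldsymbol C$ be the loop on $U$. For each $I$, list $I\cap U$ as $i_1,\dots,i_p$ in the order of $U$, and set $i_{p+1}=i_1$. Then for every $\boldsymbol v\in\mathbb R^d$,*
$$E(\boldsymbol v'\boldsymbol C)^2=\frac12\sum_I D_I\sum_{a=1}^{p}(v_{i_a}-v_{i_{a+1}})^2 .\tag{2}$$
*In particular, $\boldsymbol v'\boldsymbol C=0$ almost surely if and only if $\boldsymbol v$ is constant on each component of $G[U]$.*

*Proof.* The loop is linear in $f$, and by (1) the contributions of different FANOVA terms are uncorrelated. We may therefore take $f=\mu_I$. Then $H_r$ changes only when $u_r\in I$. Let $h_a$ be its value once $a$ elements of $I\cap U$ have been passed, so that $h_p=h_0$. If $p\le1$, both sides of (2) vanish.

Otherwise $h_0,\dots,h_{p-1}$ involve the $2p$ sets $\{i_1,\dots,i_a\}$ and $\{i_{a+1},\dots,i_p\}$, for $0\le a<p$. These sets are distinct, since those of the second kind contain $i_p$ and those of the first kind do not. By (1), the $h_a$ for $1\le a\le p$ are centered and uncorrelated, with variance $2D_I$. Summation by parts gives
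$$\boldsymbol v'\boldsymbol C=\frac12\sum_{a=1}^p v_{i_a}(h_a-h_{a-1})=\frac12\sum_{a=1}^p(v_{i_a}-v_{i_{a+1}})\,h_a,$$
and (2) follows.

The right side of (2) is zero exactly when $\boldsymbol v$ is constant on $I\cap U$ for every $I$ with $D_I>0$. The pairs contained in these sets are the edges of $G[U]$. $\square$

Averaging over the order brings in the pairwise Shapley–Owen effects [15],
$$\mathrm{Sh}_{i,j}=\sum_{I\supseteq\{i,j\}}\frac{D_I}{|I|-1}.$$
They lie between $\mathfrak D_{i,j}/(d-1)$ and $\mathfrak D_{i,j}$, so they define the same graph. They equal the TIIs when no interaction has order above two. Let $L$ be the weighted Laplacian, that is, the symmetric matrix with $\boldsymbol v'L\boldsymbol v=\sum_{i<j}\mathrm{Sh}_{i,j}(v_i-v_j)^2$.

**Proposition 2.** *Take $n$ independent loops $\boldsymbol C^1,\dots,\boldsymbol C^n$ on $[d]$, each in a uniformly random order. The matrix*
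$$\widehat L=\frac1n\sum_{r=1}^n\boldsymbol C^r(\boldsymbol C^r)'$$
*costs $2dn$ evaluations, is positive semidefinite, and is unbiased for $L$. Almost surely, $\widehat L\,\boldsymbol 1_B=0$ for every block $B$.*

*Proof.* In (2), each $(i_a,i_{a+1})$ is now a uniform pair of distinct elements of $I$. For $p=|I|\ge2$, the inner sum therefore has mean
$$p\binom p2^{-1}\sum_{\{i,j\}\subseteq I}(v_i-v_j)^2=\frac{2}{p-1}\sum_{\{i,j\}\subseteq I}(v_i-v_j)^2 .$$
This proves unbiasedness. The last claim follows from Proposition 1. $\square$

## 3. Screening methods

An interaction confined to a small region can escape any finite design, so an exact answer requires some regularity. From now on we assume the following.

**(A)** Each $X_i$ has a density and takes values in a bounded open interval. The function $f\in L^2(\nu)$ is real analytic on the product $\Omega$ of these intervals.

### 3.1. Blocks

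**Proposition 3.** *Assume (A), and let $\boldsymbol C$ be the loop on $U$. With probability one, the integer vectors $\boldsymbol v$ with $\boldsymbol v'\boldsymbol C=0$ are exactly those that are constant on each component of $G[U]$. Consequently, with probability one:*

1. *The blocks are the minimal nonempty sets $B$ with $\sum_{i\in B}C_i=0$, where $\boldsymbol C$ is one loop on $[d]$. They are determined by $2d$ evaluations and $O(d^5)$ arithmetic operations on real numbers.*
2. *The graph $G$ is determined by the $1+d+\binom d2$ evaluations $F(S)$, $|S|\le2$.*

*Proof.* Fix $\boldsymbol v\in\mathbb Z^d$. If it is constant on the components, then $\boldsymbol v'\boldsymbol C=0$ almost surely. Otherwise, by Proposition 1, $\boldsymbol v'\boldsymbol C$ is an analytic function of $(\boldsymbol X,\boldsymbol Z)$ that is not identically zero on the connected set $\Omega\times\Omega$. Its zero set is Lebesgue null, and so has probability zero. There are countably many $\boldsymbol v$, which proves the first assertion. Taking $U=[d]$ gives the description of the blocks, and taking all pairs gives part 2.

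To compute the blocks we use the algorithm of Håstad et al. [16]. Given $\boldsymbol c\in\mathbb R^m$ and an integer $t$, it uses $O(m^3(t+m))$ real operations, including comparisons and rounding. It either returns a nonzero integer vector orthogonal to $\boldsymbol c$, or certifies that none has norm below $2^t$.

Let $B$ be a union of blocks with $|B|\ge2$. Choose $b\in B$, and run the algorithm on $(C_i)_{i\in B\setminus\{b\}}$ with $t=d$. If $B$ is a single block, there is no relation. Otherwise the indicator of a block that avoids $b$ is a relation of norm at most $\sqrt d$, so some relation is returned. Its support is a nonempty union of blocks that omits $b$, and this splits $B$. Starting from $[d]$, fewer than $2d$ calls suffice. $\square$

**Remark 1.** *Rounding errors.* Let $f$ be a polynomial of degree at most $q$, with uniform inputs. Suppose that every positive TII is at least $\delta$, and that each evaluation has error at most $\eta$. Take $n$ independent loops on $[d]$, and accept $A$ if the computed sum $\sum_{i\in A}C_i$ has modulus at most $d\eta$ in all of them.

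Such a sum has error at most $d\eta$, so every union of blocks is accepted. For any other $A$, the true sum has second moment at least $\delta$, by (2). The Carbery–Wright inequality [17] states that a nonzero polynomial $Q$ of degree at most $q$ satisfies $\Pr(|Q|\le t\|Q\|_2)\le Kq\,t^{1/q}$ under a log-concave law, with $K$ absolute. The probability of accepting any wrong set is thus at most
$$2^d\Big[Kq\big(2d\eta/\sqrt\delta\big)^{1/q}\Big]^n .$$
For fixed $q$ and a fixed error probability, $O(d/n+\log d)$ bits of accuracy relative to $\sqrt\delta$ suffice. A single loop is therefore a method for accurate deterministic codes, and replication trades evaluations for precision.

### 3.2. Overlapping blocks

For shared variables we run loops on subsets. Random vertex subsets were used in the same way to sketch vertex connectivity in [18].

**Proposition 4.** *Assume (A), and let $1\le k\le d-2$. There is a design of $O(k^2d\log d)$ points, chosen in advance, that determines with probability one the components of $G-S$ for all $S$ with $|S|\le k$.*

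*Proof.* Say that $U$ *serves* $(i,j,S)$ if it contains $i$ and $j$ and avoids $S$. There are at most $d^{k+2}$ triples with $i<j$, $|S|\le k$ and $i,j\notin S$.

Draw $M=\lceil e(k+1)^2(k+3)\ln d\rceil$ independent sets, each containing each variable independently with probability $1/(k+1)$. One set serves a given triple with probability at least $1/(e(k+1)^2)$. Some triple is therefore left unserved with probability at most $1/d\le1/3$. By Markov's inequality, the total size exceeds $2Md/(k+1)$ with probability at most $1/2$. Hence some family serves every triple and has total size $O(k^2d\log d)$.

Fix such a family, and run a loop on each member $U$ with $|U|\ge2$. Proposition 3 gives the components of every $G[U]$. If $U$ avoids $S$, each of these components is connected in $G-S$. Conversely, each edge of $G-S$ lies in some $U$ that avoids $S$. So the components of $G-S$ are obtained by starting from singletons and merging along the components of these graphs $G[U]$. $\square$

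## 4. Optimality of the methods

### 4.1. Procedures and indistinguishable functions

**Definition 2.** A *procedure* evaluates $f$ at points of $\Omega$, then stops and gives an answer. Each decision is a measurable function of a random seed and the values seen so far. The procedure has a *fixed design* if the set $P$ of evaluated points depends only on the seed. It is *exact* on a class of functions if, for each function in the class, it stops with the right answer with probability one.

The lower bounds only require exactness on the space $\Pi$ of polynomials of degree at most $d^2$. Let $\Pi_B$ consist of those that depend only on $\boldsymbol x_B$. "Almost every" refers to Lebesgue measure on the space in question. The condition $\mathfrak D_{i,j}=0$ defines a linear subspace that does not contain $x_ix_j$. Thus, in any subspace of $\Pi$ containing $x_ix_j$, almost every function has the edge $\{i,j\}$.

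For a finite set $P$, let $P_B$ be its set of distinct projections on the coordinates $B$. Let $W_B\subseteq\mathbb R^P$ be the space of functions on $P$ that depend only on $\boldsymbol x_B$. By polynomial interpolation,
$$\Pi_B|_P=W_B\qquad\text{whenever }|P|\le d^2 .\tag{3}$$

**Proposition 5.** *Let $V_0\subset V$ be subspaces of $\Pi$. Suppose that a procedure answers a question exactly on $V$, and that the answer is "yes" for almost every $f\in V$ and "no" for every $f\in V_0$. Then for almost every $f\in V$, almost surely, $V|_P\ne V_0|_P$.*

*Proof.* Draw $f$, independently of the seed, from a centered nondegenerate Gaussian law on $V$ or on $V_0$. Call the resulting probabilities $\mathbb P$ and $\mathbb P_0$. Let $y_t$ be the $t$th observed value. Let $E_t$ be the event that at least $t$ evaluations are made and that $V$ and $V_0$ have the same restriction to the first $t$ points. This event is determined by the seed and $y_1,\dots,y_{t-1}$, and it is contained in $E_{t-1}$.

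Given the seed and these values, $y_t$ is Gaussian under both laws. Its variance is zero exactly when evaluation at the new point is a linear combination of the earlier evaluations, on the space concerned. On $E_t$ the two spaces satisfy the same linear relations among these points. So the two conditional laws are either the same point mass or both nondegenerate. By induction, the two laws of the seed and $(y_1,\dots,y_t)$, restricted to $E_t$, have the same null sets.

Consider the event that $E_t$ holds and the procedure stops after $t$ evaluations with the answer "yes". It is $\mathbb P_0$-null, hence $\mathbb P$-null. Under $\mathbb P$ the procedure almost surely stops and answers "yes". Summing over $t\ge0$ gives the claim. $\square$

### 4.2. Blocks

**Proposition 6.** *Suppose that a procedure decides exactly on $\Pi$ whether $G$ is connected. Then, for almost every $f\in\Pi$, it almost surely makes at least $2d$ evaluations.*

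*Proof.* Apply Proposition 5 with $V=\Pi$ and $V_0=\Pi_A+\Pi_{-A}$, for each nonempty proper subset $A$. We may assume $|P|\le d^2$, since $d^2\ge2d$. Then (3) gives
$$W_A+W_{-A}\ne\mathbb R^P\qquad\text{for all }\emptyset\ne A\subsetneq[d].\tag{4}$$
We show that (4) forces $|P|\ge2d$. For a partition $\mathcal Q$ of $[d]$, put $W(\mathcal Q)=\sum_{B\in\mathcal Q}W_B$.

By (4), $W_{-\{i\}}\ne\mathbb R^P$, so two points of $P$ differ in coordinate $i$ alone. This holds for each $i$, so the functions $1,x_1,\dots,x_d$ are linearly independent on $P$. The partition into singletons therefore has $\dim W(\mathcal Q)\ge d+1$.

Now let $\mathcal Q$ have at least two parts. We claim that merging some two parts strictly enlarges $W(\mathcal Q)$. Otherwise $W_{B_1\cup B_2}\subseteq W(\mathcal Q)$ for all parts $B_1,B_2$, so $W(\mathcal Q)$ is closed under multiplication. An algebra of functions on a finite set that contains the constants and separates points contains every function. Thus $W(\mathcal Q)=\mathbb R^P$. But $W(\mathcal Q)\subseteq W_B+W_{-B}$ for any part $B$, which contradicts (4).

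Starting from singletons, we can make $d-1$ such merges. Hence $|P|\ge(d+1)+(d-1)=2d$. $\square$

### 4.3. The whole graph

**Proposition 7.** *Suppose that a procedure determines $G$ exactly on $\Pi$. Then, for almost every $f\in\Pi$, it almost surely makes at least $1+d+\binom d2$ evaluations.*

*Proof.* Again we may assume $|P|\le d^2$. Proposition 5, with $V=\Pi$ and $V_0=\Pi_{-\{i\}}+\Pi_{-\{j\}}$, gives $W_{-\{i\}}+W_{-\{j\}}\ne\mathbb R^P$ for all $i\ne j$. So for each $I$ with $|I|\le2$, there is a nonzero $\lambda_I\in\mathbb R^P$ orthogonal to $W_{-\{l\}}$ for all $l\in I$.

Multiplying $\lambda_I$ by a function of $\boldsymbol x_{-I}$ preserves this orthogonality. We may thus take $\boldsymbol x_{-I}$ to be constant on its support. The support points are then distinguished by $\boldsymbol x_I$, so some $\phi_I\in W_I$ has $\langle\lambda_I,\phi_I\rangle\ne0$. On the other hand, $\langle\lambda_J,\phi_I\rangle=0$ unless $J\subseteq I$. Ordered by cardinality, this system is triangular, and the $1+d+\binom d2$ vectors $\lambda_I$ are linearly independent. $\square$

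For two-level designs, the count in this proof is a case of the reverse Sauer inequality [19]. The proposition confirms, for a single replicate, the doubt raised in Remark 2 of [3]. Estimates that almost surely vanish exactly on the inactive pairs cannot be obtained more cheaply than by the Liu and Owen design.

### 4.4. Overlapping blocks

The last bound needs the theory of important cuts, introduced by Marx [20]. We use the following form [21, Section 8.2].

*Let $z\ne y$ be vertices of a finite graph, and let $m\ge0$ be an integer. There is a family of at most $4^m$ vertex sets, each containing $z$, omitting $y$ and having at most $m$ boundary edges, with this property: every connected vertex set satisfying the same three conditions is contained in a member of the family.*

**Proposition 8.** *Let a finite graph have $t$ marked vertices, called terminals. Deleting at most $p$ edges and grouping the terminals by connected component produces at most $16^{t+2p}$ different partitions.*

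*Proof.* Order the terminals. Given a deletion, list the components $R_1,R_2,\dots$ that contain terminals, in the order of their first terminals. Enlarge the original graph by a vertex $y$ adjacent to every terminal, and let $m_a\ge1$ count the boundary edges of $R_a$ in the enlarged graph. Each boundary edge was deleted or leads to $y$, so $\sum_a m_a\le t+2p$. There are at most $2^{t+2p}$ such sequences $(m_a)$.

Given this sequence and the earlier classes, the first terminal $z$ of $R_a$ is known. Then $R_a$ lies in one of at most $4^{m_a}$ known sets. Each of these contains at most $m_a$ terminals, because every terminal in it contributes a boundary edge to $y$. There are therefore at most $8^{m_a}$ choices for the terminals of $R_a$. Multiplying the bounds proves the result. $\square$

**Proposition 9.** *Suppose that a procedure with a fixed design determines, exactly on $\Pi$, the components of $G-\{s\}$ for every $s$. If $d$ exceeds an absolute constant, then almost surely*
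$$|P|\ge\frac{d\log_2d}{768}.$$

No restriction is placed on the number of levels of each variable. The bound applies to every $k\ge1$ in Proposition 4.

*Proof.* Put $N=|P|$. We may assume $N\le d\log_2d$. Let $A,B$ partition $[d]$, let $i\in A$, and let $j,s\in B$ be distinct. Apply Proposition 5 to the question whether $i$ and $j$ are connected in $G-\{s\}$, with
$$V_0=\Pi_{A\cup\{s\}}+\Pi_B,\qquad V=V_0+\Pi_{\{i,j\}}.$$
Since $P$ does not depend on $f$, almost surely we have, for all these choices at once,
$$W_{\{i,j\}}\not\subseteq W_{A\cup\{s\}}+W_B .\tag{5}$$
Fix a design satisfying (5). We shall construct many different partitions of a small set of terminals, and compare their number with Proposition 8.

*Step 1: Choice of $A$ and $B$.* For $s\notin A$, put $\beta_s(A)=|P_{A\cup\{s\}}|-|P_A|$, and let $\bar\beta(A)$ be the mean over $s\notin A$.

Let $A$ consist of the first $r$ elements of a uniformly random permutation, where $r$ is uniform among the integers in $[d/3,2d/3]$. For large $d$ there are at least $d/4$ such integers. The increments of the number of projections along a permutation sum to at most $N$, so $E\bar\beta(A)\le4N/d$. The complement $B$ has the same law as $A$. Hence, with probability at least $1/2$,
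$$\bar\beta(A)+\bar\beta(B)\le16N/d .\tag{6}$$

Put $\ell=4\log_2N+4$. Two points that differ in more than $\ell$ coordinates agree on $A$ with probability at most $(2/3)^\ell\le1/(4N^2)$. We can therefore fix $A$ and $B$ such that (6) holds, $|B|\ge d/3$, and any two points of $P$ that agree on $A$ differ in at most $\ell$ coordinates.

Choose $i\in A$ with $\beta_i(B)\le16N/d$. Call an element of $P_{B\cup\{i\}}$ a *terminal* if another element has the same projection on $B$. There are at most $2\beta_i(B)\le32N/d$ terminals.

*Step 2: Each $s\in B$ gives a different partition of the terminals.* Let $\Gamma_s$ be the bipartite graph with left vertices $P_{A\cup\{s\}}$ and right vertices $P_{B\cup\{i\}}$. Each point of $P$ is an edge joining its two projections. Both ends of an edge record $x_i$ and $x_s$, so these coordinates are constant on each component. Let $\pi_s$ be the partition of the terminals by the components of $\Gamma_s$.

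Suppose that $\pi_j=\pi_s$ for some $j\ne s$ in $B$. Then the terminals in any one component of $\Gamma_s$ share the same value of $(x_i,x_j)$. Take $g\in W_{\{i,j\}}$. Define $h$ on $P$ to be constant on each component of $\Gamma_s$, equal to the value of $g$ at its terminals, or to zero if it has none. Then $h\in W_{A\cup\{s\}}$.

The function $g-h$ depends only on the right vertex, and it vanishes at the terminals. Every other right vertex is determined by its projection on $B$. Hence $g-h\in W_B$, which contradicts (5). The partitions $\pi_s$, $s\in B$, are therefore distinct.

*Step 3: Many of the $\pi_s$ come from one graph.* By (6), at least $d/6$ elements $s\in B$ satisfy $\beta_s(A)\le32N/d$. In each class of points with the same projection on $A$, choose a reference point. Say that two coordinates *conflict* if some point differs from its reference point in both. By Step 1 there are at most $N\ell^2/2$ conflicting pairs.

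A graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$, by Turán's theorem. So there is a conflict-free set $T\subseteq B$, with $\beta_s(A)\le32N/d$ for all $s\in T$, such that for large $d$
$$|T|\ge\frac{(d/6)^2}{d+N\ell^2}\ge\sqrt d .$$

Build a graph $\Gamma$ as follows. Start with the left vertices $P_A$ and the right vertices $P_{B\cup\{i\}}$. For each $s\in T$, add a vertex for each element of $P_{A\cup\{s\}}$ whose coordinate $s$ differs from that of its reference point. Join this vertex to its projection in $P_A$ by an edge, called an *$s$-link*. There are exactly $\beta_s(A)$ such links.

Each $\boldsymbol x\in P$ now gives one edge from its right vertex. If $\boldsymbol x$ agrees with its reference point on $T$, the edge goes to $\boldsymbol x_A$. Otherwise $\boldsymbol x$ differs from its reference point in exactly one $s\in T$, and the edge goes to the added vertex $\boldsymbol x_{A\cup\{s\}}$.

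For $s\in T$, deleting the $s$-links and contracting all other links turns $\Gamma$ into $\Gamma_s$. Contraction does not change which terminals are connected. Thus every $\pi_s$ with $s\in T$ arises from the same graph $\Gamma$ by deleting at most $32N/d$ edges. Step 2 and Proposition 8 give
$$\sqrt d\le|T|\le16^{96N/d}=2^{384N/d},$$
which is the stated bound. $\square$

## 5. Conclusion

For analytic functions and exact evaluations, the blocks can be found with probability one without testing the pairs. One loop of $2d$ points suffices, and no exact procedure can do with fewer, even sequentially. Allowing blocks to share a single variable raises the cost of a fixed design to order $d\log d$, and recovering every pair requires the full Liu and Owen design. Without analyticity, repeated loops still estimate the Shapley–Owen Laplacian without bias and keep every block exactly in its kernel.

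Three questions remain open. We do not know whether sequential procedures can find overlapping blocks at linear cost. The optimal dependence on the overlap size $k$ is not determined. Finally, our lower bounds require correctness with probability one, and the costs may be smaller if a fixed probability of error is allowed.
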